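# Consistent Acceptance Rules for Simulated Annealing and Stochastic Comparison on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study searches on a finite connected undirected graph that accept a proposed neighbor with a positive probability depending only on the two objective values and on a slowly increasing parameter. Such a rule is *consistent* if, for every objective with a unique minimizer, all sufficiently slow schedules drive the relative frequency of the minimizer to one. With no further assumption, we prove that a rule consistent on one graph of diameter at least three is consistent on all graphs, and we characterize these rules. If acceptance depends only on the difference of the two values, consistency on such a graph forces the Boltzmann ratio of simulated annealing, on the logarithmic scale. For rules with a continuous, suitably monotone, unbounded exponential rate, we decide consistency on every graph. The answer depends only on which of three small induced subgraphs are present. This settles the consistency of the stochastic comparison algorithm on graphs that are not complete, for i.i.d. additive noise whose differences have a continuous, strictly increasing distribution function. The algorithm is consistent exactly on complete multipartite graphs for Gaussian noise, exactly on cographs for exponential noise, and on all graphs if and only if the noise differences are logistic.

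*Key words:* simulated annealing; stochastic comparison; relative frequency; detailed balance; cograph

*MSC subject classification:* Primary: 60J10, 90C15; secondary: 05C75, 65C05

**1. Introduction.** Simulated annealing (Kirkpatrick et al. [12]) moves over a graph of candidate solutions and accepts an increase $s$ in the objective with probability $e^{-s/T}$. Hajek [10] determined how slowly $T$ must fall for the search to find a global minimizer. Many other acceptance rules have been proposed. Some replace the exponential function in the hope of faster convergence (Tsallis and Stariolo [16]). Others are designed for objectives that can only be simulated, and let sampling error play the part of temperature. These include the stochastic ruler algorithm of Yan and Mukai [17] and the stochastic comparison algorithm of Gong et al. [9]. The latter moves to a neighbor only if the neighbor wins each of $M$ noisy comparisons, where $M$ grows slowly.

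Hannig et al. [11] placed simulated annealing and these last two algorithms in one class of Markov chains and found the almost sure decay rates of their relative frequencies. In their theory the search settles at the minimizer of an auxiliary function $f$, built from the transition probabilities. Whether $f$ has the same minimizer as the objective $l$ is a separate question. For stochastic comparison they verify this on the complete graph, which is the setting of [9], and when the minimizer is adjacent to every other vertex. They observe that $f$ need not be monotone in $l$, and leave other graphs open.

We answer this question, for stochastic comparison and for general acceptance rules. There are two main results.

The first is a converse to the convergence theorem for simulated annealing. It applies to every graph of diameter at least three, and so to lattices, hypercubes, and the other usual neighborhood structures of local search. On such a graph, a rule finds the minimizer of every objective under all sufficiently slow schedules exactly when it does so on the path with four vertices. If the rule accepts a change $s$ with probability $\alpha_M(s)>0$, the condition is
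$$\alpha_M(s)/\alpha_M(-s)=\exp\{-\beta_M(s+o(1))\},\qquad \beta_M\to\infty .$$
No continuity, monotonicity, or reversibility is assumed.

The second result covers all graphs, for rules with a regular exponential rate (Definition 2.2). There are exactly four types of graph. As an illustration, take the acceptance probability $e^{-M\gamma(s)}$ for $s\ge0$, with $\gamma$ increasing continuously and strictly from $0$ to $\infty$. According to the type of the graph, consistency requires nothing of $\gamma$, or requires it to be subadditive, or concave, or linear. When the requirement fails, there is an open set of objectives on which no nondecreasing schedule succeeds.

For a class of rules that includes stochastic comparison, we also determine when $f$ is monotone in $l$. Finally, we show that failure is typical for random objectives on long trees.

The identification of $f$ through spanning trees is due to Freidlin and Wentzell [7]. Convergence to its minimizers is the subject of generalized simulated annealing; see Trouvé [15] and Catoni [4], and Miclo [13] for occupation times. Our Lemmas 4.1 and 4.2 are versions of this known theory, proved here for completeness. Comparing states by rearranging trees is familiar from evolutionary game theory (Young [19]), where the selected state is known to depend on the noise model (Blume [3]).

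Anily and Federgruen [1] give convergence conditions for general acceptance probabilities on a given problem. Ball et al. [2] design noisy tests that imitate thermal acceptance. The closest classification is that of Schuur [14], who describes the acceptance criteria that satisfy detailed balance. Here convergence is the hypothesis, and we determine how much of detailed balance it forces.

Section 2 states the results and §3 applies them to specific algorithms. The proofs are in §4, and §5 discusses their scope.

**Some notation and terminology.** A graph $\mathcal G=(\mathcal V,\mathcal E)$ is finite, connected, and undirected, with at least two vertices. A path has distinct vertices. We say that $\mathcal G$ *contains* a graph if it has that graph as an *induced* subgraph. We write $[s]_+=\max\{s,0\}$ and, following [11],
$$\mathscr F_n(\boldsymbol X\in B)=\frac1n\sum_{i=1}^n I(X_i\in B).$$

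An *arrow* is an edge with a direction. A *$v$-tree* assigns one outgoing arrow to each vertex other than $v$, in such a way that following the arrows always leads to $v$. Given costs $g(u,v)$ on arrows, let $g(T)$ be the total cost of a tree or directed path $T$, and put
$$W(v)=\min\{g(T):T\text{ is a }v\text{-tree}\},\qquad \psi(u,v)=g(u,v)-g(v,u).$$
For a directed path $p$, let $\psi(p)$ be the sum of $\psi$ over its arrows.

**Reversing a path.** Suppose a transition from $u$ to $v$ has probability about $e^{-Mg(u,v)}$. Then the stationary probability of $v$ is roughly proportional to $e^{-MW(v)}$. Our proofs compare values of $W$ by rebuilding one path inside a tree. The next lemma is the simplest instance.

**Lemma 1.1.** *For $x\ne y$, with $p$ ranging over the paths from $x$ to $y$,*
$$\min_p\psi(p)\le W(y)-W(x)\le\max_p\psi(p).$$

*Proof.* An optimal $y$-tree includes a path $p$ from $x$ to $y$. Reversing $p$ gives an $x$-tree of cost $W(y)-\psi(p)$. This proves the first inequality. Exchanging $x$ and $y$ gives the second. □

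Consider stochastic comparison on a four-vertex path from $x$ to $y$ with objective values $0,5,10,2$. If the noise differences are standard normal, then $g(u,v)=-\log\Phi(l(u)-l(v))$, and
$$W(y)-W(x)=2\log\frac{\Phi(5)}{\Phi(-5)}-\log\frac{\Phi(8)}{\Phi(-8)}\approx30.1-35.0<0.$$
Two short climbs cost less than one long climb, so the algorithm prefers the wrong end.

**2. Acceptance rules and consistency.** Fix an open interval $J\subseteq\mathbb R$. An *objective* is a function $l:\mathcal V\to J$ with a unique minimizer $v_{\min}$. Its other values may coincide. An *acceptance rule* is any sequence of functions
$$A_M:J\times J\to(0,1],\qquad M=1,2,\dots .$$
A *testing sequence* is a deterministic nondecreasing sequence of positive integers $M_n\to\infty$.

Fix proposal probabilities $R(u,v)$, positive exactly when $u$ and $v$ are adjacent, with $\sum_vR(u,v)\le1$. The search is the Markov chain with
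$$P(X_n=v\mid X_{n-1}=u)=R(u,v)\,A_{M_n}(l(u),l(v)),\qquad v\ne u.$$

**Definition 2.1.** A rule is *consistent on $\mathcal G$* if for every objective there are numbers $L_1,L_2,\dots$ with the following property. Whenever the testing sequence takes each value $j$ at least $L_j$ times, $\mathscr F_n(\boldsymbol X=v_{\min})\to1$ a.s. from every starting point.

By Lemma 4.1, this is equivalent to the classical requirement that the stationary distributions concentrate on $v_{\min}$. It does not depend on the choice of $R$.

**Theorem 2.1.** *For any acceptance rule, the following are equivalent.*

(i) *The rule is consistent on some graph of diameter at least three.*

(ii) *The rule is consistent on every graph.*

(iii) *For all $a,b,c,e\in J$ with $a<\min\{b,c,e\}$,*
$$\frac{A_M(a,b)A_M(b,c)A_M(c,e)}{A_M(e,c)A_M(c,b)A_M(b,a)}\longrightarrow0 .$$

*If $J=\mathbb R$ and $A_M(a,b)=\alpha_M(b-a)$, they are also equivalent to the following.*

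(iv) *There are numbers $\beta_M\to\infty$ such that, for every $s\in\mathbb R$,*
$$\frac1{\beta_M}\log\frac{\alpha_M(-s)}{\alpha_M(s)}\longrightarrow s .$$

To treat the remaining graphs, and all testing sequences, we assume an exponential rate.

**Definition 2.2.** A rule is *regular* if the finite limit
$$g(a,b)=-\lim_{M\to\infty}M^{-1}\log A_M(a,b)$$
exists for all $a,b\in J$ and has these properties:

- (R1) $g$ is continuous, nonincreasing in $a$, and nondecreasing in $b$.
- (R2) $\psi(a,b)=g(a,b)-g(b,a)$ is strictly increasing in $b$.
- (R3) For each $a$, $g(a,b)\to\infty$ as $b\uparrow\sup J$.

When a vertex appears as an argument of $g$ or $\psi$, it stands for its objective value. This defines $W$, and we set $f=W-\min W$.

Three graphs enter the classification. The graph $P_4$ is the path on four vertices. The *paw* is a triangle with a pendant vertex. The *dart* consists of a three-vertex path, a hub adjacent to all three of its vertices, and a pendant vertex attached to the hub.

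**Definition 2.3.** A graph has *type 3* if it contains $P_4$. A graph without $P_4$ has *type 2* if it contains a dart, *type 1* if it contains a paw but no dart, and *type 0* otherwise.

Graphs without $P_4$ are called *cographs* (Corneil et al. [5]). The graphs of type 0 are exactly the complete multipartite graphs. Indeed, a graph fails to be complete multipartite exactly when it has an edge $uv$ and a third vertex $y$ adjacent to neither endpoint. This occurs in $P_4$, the paw, and the dart. Conversely, if it occurs in a connected cograph, then $u$ and $y$ have a common neighbor $z$. This vertex must be adjacent to $v$, and the four vertices form a paw.

The corresponding conditions on a regular rule are
$$g(a,c)-g(b,c)\le\psi(a,b)\qquad\text{for all }a<b<c,\tag{C1}$$
$$g(a,e)-g(b,e)\le\psi(a,c)+\psi(c,b)\qquad\text{for all }a<b<c<e,\tag{C2}$$
$$\psi(a,c)=\psi(a,b)+\psi(b,c)\qquad\text{for all }a<b<c.\tag{C3}$$
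By continuity, each condition extends to weakly ordered arguments.

Condition (C3) says that $\psi(a,b)=\varphi(b)-\varphi(a)$ for a strictly increasing $\varphi$, which is detailed balance at the level of exponents. It implies (C2), because the right side of (C2) then equals $\psi(a,e)-\psi(b,e)$, and $g(e,b)\ge g(e,a)$. Taking $c=b$ shows that (C2) implies (C1).

**Theorem 2.2.** *A regular rule is consistent on every graph of type 0. It is consistent on a graph of type $k\in\{1,2,3\}$ if and only if it satisfies* (C$k$).

*Moreover, for each objective there is a constant $D$, depending also on the rule, the graph, and $R$, for which the following statements hold. Call a testing sequence slow if $\sum_ne^{-DM_n}=\infty$.*

(a) *Suppose the rule is consistent. Then for every objective, slow testing sequence, and starting point, $\mathscr F_n(\boldsymbol X=v_{\min})\to1$ a.s. and $P(X_n=v_{\min})\to1$.*

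(b) *Suppose the rule is not consistent. Then there is a nonempty open set of objectives for which both conclusions in* (a) *fail for every testing sequence and every starting point. For these objectives, every slow testing sequence gives $\mathscr F_n(\boldsymbol X=v_{\min})\to0$ a.s.*

If $M_n\sim(\log n)/d$ with $d>D$, then $\mathscr F_n(\boldsymbol X=v)=n^{-f(v)/d+o(1)}$ a.s., as in [11]; see Lemma 4.2. The next result says when these rates rank all the vertices correctly.

**Theorem 2.3.** *Consider a regular rule for which $g(a,b)$ is strictly increasing in $b$. The implication $l(u)<l(v)\Rightarrow f(u)<f(v)$ holds for every objective with distinct values if and only if $\mathcal G$ is complete, $\mathcal G$ is a star, or* (C3) *holds.*

The bad objectives in Theorem 2.2 are specially constructed. On long trees, random objectives are bad as well.

**Theorem 2.4.** *Suppose a regular rule violates* (C3) *at three points of a compact interval $I\subset J$. Take a sequence of trees whose diameters tend to infinity, and give their vertices independent values uniform on $I$. With probability tending to one, the objective has the failure properties in Theorem 2.2*(b).

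**3. Applications.** We begin with variants of simulated annealing, then treat stochastic comparison, and finally ask whether a different test would repair it.

**3.1. Simulated annealing and its variants.** Simulated annealing at temperatures $T_M\to0$ satisfies condition (iv) with $\beta_M=1/T_M$. The stochastic ruler algorithm has $A_M(a,b)=p(b)^M$, where $p(b)>0$ is the probability that one observation passes the ruler. If $p$ is strictly decreasing, the ratio in (iii) is $(p(e)/p(a))^M\to0$. Thus both algorithms are consistent on all graphs, as is well known.

For $q>1$, the acceptance probability of Tsallis and Stariolo [16] is
$$\alpha_M(s)=\bigl(1+(q-1)[s]_+/T_M\bigr)^{-1/(q-1)}.$$
As $T_M\to0$, we have $\log\alpha_M(s)/\log\alpha_M(1)\to1$ for every $s>0$. Hence (iv) fails, and this rule is consistent on no graph of diameter at least three.

For rules of exponential form, the three conditions take a familiar shape.

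**Theorem 3.1.** *Let $\gamma:[0,\infty)\to[0,\infty)$ be continuous, strictly increasing, and unbounded, with $\gamma(0)=0$. A rule on $J=\mathbb R$ with rate $g(a,b)=\gamma([b-a]_+)$ is always consistent on graphs of type 0. On graphs of type 1, 2, or 3, it is consistent if and only if $\gamma$ is, respectively, subadditive, concave, or linear.*

*Proof.* The rule is regular. Condition (C1) reads $\gamma(s+t)\le\gamma(s)+\gamma(t)$, and (C3) is the corresponding equality. Condition (C2) reads
$$\gamma(t+s)-\gamma(t)\le\gamma(r+s)-\gamma(r)\qquad(s>0,\ 0<r<t),$$
which for continuous $\gamma$ is concavity. □

The functions $s^2$, $2s+|\sin s|$, $\sqrt s$, and $s$ show that the four types impose different requirements.

**3.2. Stochastic comparison algorithm.** For the rest of §3, $J=\mathbb R$ and an observation at $v$ is $l(v)+Z$. The noise variables are i.i.d., with a law that does not depend on $v$. Let $F$ be the distribution function of $Z_1-Z_2$, and assume that it is continuous and strictly increasing on $\mathbb R$. Put $\bar F=1-F$ and $\lambda=\log(F/\bar F)$.

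The algorithm of Gong et al. [9] has $A_M(a,b)=\bar F(b-a)^M$. It is regular, with $g(a,b)=-\log\bar F(b-a)$ and $\psi(a,b)=\lambda(b-a)$. Condition (C3) says that $\lambda$ is additive, and hence linear. Substitution in Theorems 2.2 and 2.3 gives the following.

**Theorem 3.2.** *Under these assumptions on the noise, stochastic comparison is consistent*

- *on every complete multipartite graph;*
- *on a graph of type 1 if and only if $\log[\bar F(t)/\bar F(t+s)]\le\lambda(s)$ for all $s,t>0$;*
- *on a graph of type 2 if and only if $\log[\bar F(t)/\bar F(t+s)]\le\lambda(r+s)-\lambda(r)$ for all $s>0$ and $0<r<t$;*
- *on a graph of type 3 if and only if $F$ is logistic, that is, $F(s)=1/(1+e^{-s/\sigma})$ for some $\sigma>0$.*

*Its rates rank the vertices correctly for every objective with distinct values if and only if the graph is complete, the graph is a star, or $F$ is logistic.*

*Gaussian noise.* Here $\bar F(t)/\bar F(t+s)\to\infty$ as $t\to\infty$. The algorithm is therefore consistent exactly on complete multipartite graphs.

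On every other graph its error can be arbitrarily large. Such a graph contains $P_4$ or a paw. Number this subgraph along a path $x,u,z,y$ ending at a vertex of degree one in the subgraph, and assign the values $0,5r,10r,2r$. For $F=\Phi$ and $r\to\infty$, the subgraph has $W(y)\le(25+o(1))r^2$ and $W(x)\ge(32+o(1))r^2$. Extend the objective to the whole graph by Lemma 4.3. By Lemma 4.2, a slow search then spends almost all its time at least $2r$ above the minimum.

*Exponential noise.* At unit scale, $\bar F(t)=e^{-t}/2$ for $t\ge0$. The left side of the type 2 condition is $s$, and the right side is $s+\log[F(r+s)/F(r)]\ge s$. Since $F$ is not logistic, the algorithm is consistent exactly on cographs.

*Gumbel noise.* The difference of two independent Gumbel variables is logistic, as is familiar from choice theory (Yellott [18]). The algorithm is then consistent on all graphs.

Gong et al. assume symmetric noise. Exactly one symmetric law, up to scale, gives consistency on all graphs. Its characteristic function is real and continuous, so it must be the positive square root of the logistic characteristic function $\prod_{k\ge1}(1+t^2/k^2)^{-1}$. This is the law of $\sum_kN_kN_k'/k$, where the $N_k$ and $N'_k$ are independent standard normal variables.

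**3.3. Other tests.** A natural alternative is to move when the neighbor has the smaller mean over $M$ observations. Suppose $Z$ has a finite moment generating function near zero. By Cramér's theorem, Theorem 3.1 applies with $\gamma$ equal to the rate function of $Z_1-Z_2$. Another alternative is to move when the neighbor wins at least half of $M$ comparisons, which gives $\gamma(s)=-\frac12\log[4F(s)\bar F(s)]$.

In the first case $\gamma(s)=O(s^2)$ as $s\to0$, and the same holds in the second if $F$ is Lipschitz. Such a function is not subadditive, since otherwise $\gamma(1)\le k\gamma(1/k)\to0$. Under these assumptions, both tests are consistent exactly on complete multipartite graphs.

More generally, a *comparison test* uses only the outcomes of independent comparisons and its own randomization. It has $\alpha_M(s)=\tau_M(F(-s))$, where $\tau_M(p)>0$ is the probability of accepting a neighbor that wins each comparison with probability $p$.

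**Theorem 3.3.** *On a graph of diameter at least three, a comparison test is consistent for at most one $F$, up to scale. For each $F$, there is a comparison test that is consistent on every graph for all rescalings of $F$.*

*Proof.* If the test is consistent for $F$, then (iv) gives
$$\frac{\log[\tau_M(p)/\tau_M(1-p)]}{\log[\tau_M(3/4)/\tau_M(1/4)]}\longrightarrow\frac{F^{-1}(p)}{F^{-1}(3/4)} .$$
The left side does not involve $F$, which proves the first assertion.

For the second, we apply the Metropolis rule to an estimate, as in Gelfand and Mitter [8]. Let $\hat p$ be the fraction of wins in $M^2$ comparisons, and accept with probability $\exp(-M[-F^{-1}(\hat p)]_+)$. Hoeffding's inequality gives $P(|\hat p-p|>\varepsilon)\le2e^{-2\varepsilon^2M^2}$, so $-M^{-1}\log\tau_M(p)\to[-F^{-1}(p)]_+$. If the true distribution function is $F(\cdot/\sigma)$, then (iv) holds with $\beta_M=M/\sigma$. □

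Thus a comparison test on such a graph must be adapted to the shape of the noise, but need not know its scale.

**4. Proofs.** Two lemmas reduce the probabilistic assertions to statements about trees. Let $P_M$ be the transition matrix with parameter $M$. It is irreducible, and we denote its stationary distribution by $\pi_M$. Define $W_M$ and $\psi_M$ from the costs $g_M=-\log A_M$.

The Markov chain tree theorem [7, Chapter 6] states that $\pi_M(v)$ is proportional to the sum, over all $v$-trees, of the product of $P_M$ over the arrows of the tree. Hence
$$\log\frac{\pi_M(x)}{\pi_M(y)}=W_M(y)-W_M(x)+O(1),\tag{1}$$
where the error is bounded uniformly in $M$. We call the set of steps $n$ with $M_n=j$ *stage $j$*.

**Lemma 4.1.** *For any rule and any fixed objective, the following are equivalent: the property in Definition 2.1; $\pi_M(v_{\min})\to1$; and $W_M(y)-W_M(v_{\min})\to\infty$ for all $y\ne v_{\min}$.*

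*Proof.* The last two statements are equivalent by (1).

By the ergodic theorem for $P_j$, there is $m_j$ such that the following event has probability at least $1-2^{-j}$ from every starting point: for all $m\ge m_j$, the fraction of the first $m$ steps spent at $v_{\min}$ is within $1/j$ of $\pi_j(v_{\min})$. By the Borel–Cantelli lemma, almost surely this estimate holds within all but finitely many stages.

Suppose $\pi_j(v_{\min})\to1$, and take $L_j=m_j+jm_{j+1}$. The fraction of a completed stage spent at $v_{\min}$ tends to one. If time $n$ lies in stage $j+1$, then either the estimate applies to the elapsed part of that stage, or that part has length less than $m_{j+1}\le n/j$. Thus $\mathscr F_n(\boldsymbol X=v_{\min})\to1$ a.s.

Conversely, given $L_1,L_2,\dots$, make stage $j$ longer than $L_j$, than $m_j$, and than $j$ times the total length of the earlier stages. At the end of stage $j$, the relative frequency of $v_{\min}$ is a.s. $\pi_j(v_{\min})+o(1)$. Hence $\pi_j(v_{\min})\to1$. □

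**Lemma 4.2.** *Fix a regular rule and an objective, and let $\mathcal W=\{v:f(v)=0\}$. There is a constant $D$ such that the following hold from every starting point.*

(a) *For every testing sequence, $P(\mathscr F_n(\boldsymbol X\in\mathcal W)\to1)>0$ and $\liminf_nP(X_n\in\mathcal W)>0$.*

(b) *If $\sum_ne^{-DM_n}=\infty$, both quantities in* (a) *equal one.*

(c) *If $M_n\sim(\log n)/d$ with $d>D$, then $\mathscr F_n(\boldsymbol X=v)=n^{-f(v)/d+o(1)}$ a.s. for every $v$.*

*Proof.* Since $W_j/j\to W$, equation (1) gives $\pi_j(v)=e^{-jf(v)+o(j)}$. Choose $\delta>0$ such that $\pi_j(\mathcal V\setminus\mathcal W)/\pi_j(y)\le e^{-2\delta j}$ for all $y\in\mathcal W$ and all large $j$.

For the chain $P_j$ started at $y\in\mathcal W$, any event has probability at most $1/\pi_j(y)$ times its stationary probability. Thus, at any given step, this chain is outside $\mathcal W$ with probability at most $e^{-2\delta j}$.

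We also use the maximal ergodic inequality [6]: a stationary nonnegative sequence satisfies $P(\sup_m m^{-1}\sum_{i\le m}\xi_i>t)\le E\xi_1/t$. It shows that, except with probability $e^{-\delta j}$, every initial segment of this chain spends a fraction at most $e^{-\delta j}$ of its time outside $\mathcal W$.

Let $Y_j$ be the state of the search just before the first step with $M_n\ge j$, and put $\varepsilon_j=2\sum_{i\ge j}e^{-\delta i}$. Apply the two bounds successively to stages $j,j+1,\dots$. If $Y_j\in\mathcal W$ and no exceptional event occurs, each stage ends in $\mathcal W$, and the time spent outside $\mathcal W$ up to step $n$ is at most
$$O(1)+\sum_{k\le n}e^{-\delta M_k}=o(n).$$
The first bound also applies at any given step inside a stage. Consequently, for large $j$, both quantities in (a) are at least
$$(1-\varepsilon_j)P(Y_j\in\mathcal W).\tag{2}$$

By (R2), $g(a,b)\ge\psi(a,b)>0$ when $b>a$. Hence $P_j(v_{\min},v_{\min})\ge1/2$ for large $j$. The search can therefore walk to $v_{\min}$, wait there, and arrive in $\mathcal W$ at any prescribed late time. So (2) is positive for large $j$, which proves (a).

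With $N=|\mathcal V|$, the same observation gives a constant $D_0$ such that $P_j^N(u,v_{\min})\ge e^{-D_0j}$ for all $u$ and all large $j$. By Doeblin's bound,
$$\|P_j^m(u,\cdot)-\pi_j\|_{TV}\le(1-e^{-D_0j})^{\lfloor m/N\rfloor}.\tag{3}$$
Set $D=D_0+2+2\max f$. Under the hypothesis of (b), infinitely many stages $j$ have length at least $e^{(D_0+1)j}$. Along these stages, (3) gives $P(Y_{j+1}\in\mathcal W)\to1$. Now (2) proves (b).

For (c), let $S_m$ count the visits to $v$ in the first $m$ steps of stage $j$. Expanding the square and using (3) gives
$$E(S_m-m\pi_j(v))^2\le2Nme^{D_0j}.$$
Summing over the stages by Minkowski's inequality,
$$\Bigl\|n\mathscr F_n(\boldsymbol X=v)-\sum_{k\le n}\pi_{M_k}(v)\Bigr\|_2\le n^{1/2+D_0/(2d)+o(1)} .$$
The sum inside the norm is $n^{1-f(v)/d+o(1)}$, and its exponent is strictly larger because $d>D$. Chebyshev's inequality and the Borel–Cantelli lemma prove (c) along the powers of two. The count $n\mathscr F_n$ is nondecreasing, so (c) holds along all $n$. □

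**Proof of Theorem 2.1.** Clearly (ii) implies (i). Condition (iii) says that
$$\psi_M(a,b)+\psi_M(b,c)+\psi_M(c,e)\to\infty\qquad\text{whenever }a<\min\{b,c,e\}.\tag{4}$$

Assume (i), and choose vertices $x,y$ at distance at least three. Partition the vertices into four classes: $\{x\}$, the neighbors of $x$, all remaining vertices except $y$, and $\{y\}$. Give these classes the values $a,b,c,e$, so that $x$ is the unique minimizer.

Every edge lies within a class or joins consecutive classes. Along a path from $x$ to $y$, an edge within a class contributes zero to $\psi_M$, and opposite crossings between two classes cancel. Every such path therefore has $\psi_M(p)$ equal to the left side of (4). By Lemma 1.1, this number is $W_M(y)-W_M(x)$. It tends to infinity by Lemma 4.1, so (iii) holds.

Assume (iii). We claim that
$$\sum_{i=0}^{k-1}\psi_M(a_i,a_{i+1})\to\infty\qquad\text{whenever }a_0<\min\{a_1,\dots,a_k\}.\tag{5}$$
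Choose auxiliary values $a_0=t_1<t_2<\dots<t_k<\min\{a_1,\dots,a_k\}$. By antisymmetry, the sum in (5) equals
$$\sum_{i=1}^{k-1}\bigl[\psi_M(t_i,a_i)+\psi_M(a_i,a_{i+1})+\psi_M(a_{i+1},t_{i+1})\bigr]+\psi_M(t_k,a_k).$$
Each bracket tends to infinity by (4). So does the last term, by (4) with $b=c=e$. This proves (5). A graph has finitely many paths, so Lemmas 1.1 and 4.1 give (ii).

Finally, suppose $A_M(a,b)=\alpha_M(b-a)$. If (iv) holds, the left side of (4) is $\beta_M(e-a+o(1))$, and (iii) follows.

Conversely, assume (5) and put $\beta_M=\psi_M(0,1)$, so that $\beta_M\to\infty$. Let $s>0$, and let $m,k$ be positive integers. If $ks>m$, apply (5) to a sequence that rises $k$ times by $s$ and then falls $m$ times by $1$. This gives
$$k\psi_M(0,s)-m\beta_M\to\infty .$$
If $ks<m$, rising $m$ times by $1$ and then falling $k$ times by $s$ gives $m\beta_M-k\psi_M(0,s)\to\infty$. Hence $\psi_M(0,s)/\beta_M\to s$. Both sides are odd in $s$, so (iv) follows. □

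From here on the rule is regular. The next lemma transfers counterexamples from an induced subgraph to the whole graph. Note that $W$ is defined for any assignment of values, with or without ties, and depends continuously on them.

**Lemma 4.3.** *Let $S\subseteq\mathcal V$ induce a connected subgraph, and assign values to $S$. Let $W^S$ be the tree cost computed in this subgraph. Give every other vertex a common value $t>\max_Sl$. If $t$ is sufficiently close to $\sup J$, then $W-W^S$ is constant on $S$.*

*Proof.* Let $\kappa$ be the sum, over $u\notin S$, of the cost of a cheapest arrow out of $u$. If $u$ has a neighbor in $S$, then by (R1) some cheapest arrow enters $S$. Otherwise all arrows out of $u$ cost $g(t,t)$, and we choose one that reduces the distance to $S$. Adding the chosen arrows to an optimal tree on $S$ gives $W(v)\le W^S(v)+\kappa$ for $v\in S$.

In any $v$-tree of $\mathcal G$, the arrows out of $\mathcal V\setminus S$ cost at least $\kappa$ in total. The remaining arrows either form a $v$-tree on $S$ or include an arrow that leaves $S$. By (R3), such an arrow costs more than $\max W^S$ once $t$ is close enough to $\sup J$. All costs are nonnegative, so the reverse inequality follows. □

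On cographs, reversing a path is too crude. We use the additional edges to rebuild the path more cheaply.

Call a path $p=(z_0,\dots,z_k)$ *rising* if $l(z_0)\le l(z_i)$ for all $i$. Its *saving* $\sigma(p)$ is $g(p)$ minus the least cost of a $z_0$-tree on the subgraph induced by its vertices. Call a rising path *good* if
$$\sigma(p)\ge g(z_0,e)-g(z_k,e)\qquad\text{for all }e\in J\text{ with }e\ge\max_il(z_i).\tag{6}$$
A path with one vertex is good.

**Lemma 4.4.** *Let $p=(z_0,\dots,z_k)$, $k\ge1$, be a rising path in a cograph. Put $a=l(z_0)$ and $b=\min_{r\ge1}l(z_r)$.*

(a) *If $z_0$ and $z_k$ are adjacent, then $\sigma(p)\ge\psi(a,b)$.*

(b) *Otherwise, let $z_i$ be the first vertex of $p$ adjacent to $z_k$. Then $z_i$ is adjacent to each of $z_0,\dots,z_{i-1}$. Put $c=l(z_i)$, and let $j\ge1$ be the least index with $l(z_j)\ge c$, so that $j\le i$. If the path $p'=(z_0,\dots,z_{j-1})$ is good, then*
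$$\sigma(p)\ge\psi(a,c)+\psi(c,b).$$

*Proof.* For (a), delete $z_0\to z_1$ and add $z_k\to z_0$. The result is a $z_0$-tree. By (R1), the cost falls by
$$g(a,z_1)-g(z_k,a)\ge g(a,b)-g(b,a).$$

For (b), we have $1\le i<k$, and $z_i$ is adjacent to $z_{i-1}$. Suppose $z_i$ were adjacent to $z_r$ but not to $z_{r-1}$, for some $1\le r<i$. Then $z_{r-1},z_r,z_i,z_k$ would induce $P_4$. Downward induction on $r$ proves the adjacency claim.

Since $p'$ is good and its values are at most $c$, there is a $z_0$-tree $T'$ on its vertices with
$$g(T')+g(a,c)\le g(p')+g(z_{j-1},c)\le g(p')+g(z_{j-1},z_j).\tag{7}$$
Add to $T'$ the arrows $z_r\to z_{r+1}$ for $j\le r<k$ with $r\ne i$, together with $z_i\to z_0$ and $z_k\to z_i$. From each of $z_j,\dots,z_k$, the arrows lead to $z_i$ and then to $z_0$. We thus have a $z_0$-tree on the vertices of $p$. By (7) and (R1),
$$\begin{aligned}\sigma(p)&\ge g(a,c)+g(c,z_{i+1})-g(c,a)-g(z_k,c)\\&\ge g(a,c)+g(c,b)-g(c,a)-g(b,c).\end{aligned}$$
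The last expression is $\psi(a,c)+\psi(c,b)$. □

**Lemma 4.5.** *In a cograph,* (C2) *implies that every rising path is good. Condition* (C1) *implies that every rising path whose vertices form a clique is good.*

*Proof.* We prove both statements by induction on the number $k$ of edges. The case $k=0$ is trivial. For $k\ge1$, use the notation of Lemma 4.4 and fix $e$ as in (6).

Suppose first that $l(z_m)=b$ for some $1\le m<k$. The paths $p_1=(z_0,\dots,z_m)$ and $p_2=(z_m,\dots,z_k)$ are rising and shorter, so they are good. A $z_0$-tree on the first and a $z_m$-tree on the second combine into a $z_0$-tree. Therefore
$$\sigma(p)\ge\sigma(p_1)+\sigma(p_2)\ge g(z_0,e)-g(z_k,e).$$

Otherwise $l(z_k)=b$. If $z_0$ and $z_k$ are adjacent, as they always are in a clique, then Lemma 4.4(a) and (C1) give
$$\sigma(p)\ge\psi(a,b)\ge g(a,e)-g(b,e).$$
If they are not adjacent, we are in the case where (C2) is assumed. The path $p'$ is good by induction, and $a\le b\le c\le e$. Lemma 4.4(b) and (C2) give
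$$\sigma(p)\ge\psi(a,c)+\psi(c,b)\ge g(a,e)-g(b,e).\qquad\square$$

**Proof of Theorem 2.2.** We show that when the stated condition holds, $\mathcal W=\{v_{\min}\}$ for every objective. We then show that when it fails, $v_{\min}\notin\mathcal W$ for a nonempty open set of objectives. Since $W_M/M\to W$, Lemmas 4.1 and 4.2 then give all the assertions.

*Sufficiency.* Let $x=v_{\min}$ and $y\ne x$. If (C3) holds, every path from $x$ to $y$ has $\psi(p)=\varphi(l(y))-\varphi(l(x))>0$. Lemma 1.1 gives $W(x)<W(y)$, which settles type 3.

For the other types, $\mathcal G$ is a cograph. Take an optimal $y$-tree, and let $p=(z_0,\dots,z_k)$ be its path from $x$ to $y$. Replace the arrows of $p$ by an optimal $x$-tree on the vertices of $p$. The arrows of all other vertices still lead to these vertices, so
$$W(x)\le W(y)-\sigma(p).$$
It remains to show that $\sigma(p)>0$.

In the notation of Lemma 4.4, $a<b$ because the minimizer is unique. By (R2), both lower bounds in that lemma are positive:
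$$\psi(a,b)>0,\qquad\psi(a,c)+\psi(c,b)=\psi(c,b)-\psi(c,a)>0.$$
We therefore need only check, in case (b), that $p'$ is good.

The vertices of $p'$ lie in the connected set $B=\{z_0,\dots,z_{i-1}\}$. The vertex $z_i$ is adjacent to $y$ and to all of $B$, while $y$ has no neighbor in $B$.

- In type 0, $B$ is a single vertex, since an edge of $B$ would form a paw with $z_i$ and $y$. So $p'$ is good.
- In type 1, $B$ is a clique. Otherwise it would contain an induced three-vertex path, which would form a dart with $z_i$ and $y$. So $p'$ is good by (C1) and Lemma 4.5.
- In type 2, $p'$ is good by (C2) and Lemma 4.5.

*Necessity.* In each case we assign values to the relevant induced subgraph so that two vertices $x,y$ share the lowest value $a$ and $W(y)<W(x)$. The lower bounds on $W(x)$ come from charging every vertex other than $x$ for its cheapest arrow.

Suppose (C1) fails at $a<b<c$. Take a paw with triangle $x,u,z$ and pendant vertex $y$ attached to $z$. Give $x,u,z,y$ the values $a,b,c,a$. Using the tree $x\to u\to z\to y$,
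$$W(y)\le g(a,b)+g(b,c)+g(c,a),\qquad W(x)\ge g(b,a)+g(c,a)+g(a,c).$$
Thus $W(x)-W(y)\ge g(a,c)-g(b,c)-\psi(a,b)>0$.

Suppose (C2) fails at $a<b<c<e$. Take a dart with three-vertex path $x,w,u$, hub $z$, and pendant vertex $y$. Give $x,w,u,z,y$ the values $a,c,b,e,a$. Using the tree $x\to w\to u\to z\to y$,
$$\begin{aligned}W(y)&\le g(a,c)+g(c,b)+g(b,e)+g(e,a),\\ W(x)&\ge g(c,a)+g(b,c)+g(e,a)+g(a,e).\end{aligned}$$
Thus $W(x)-W(y)\ge g(a,e)-g(b,e)-\psi(a,c)-\psi(c,b)>0$.

Suppose (C3) fails at $a<b<c$. Give the vertices of $P_4$ the values $a,b,c,a$ in order. By Lemma 1.1, the values of $W$ at the two ends differ by $\psi(a,b)+\psi(b,c)-\psi(a,c)\ne0$. Name the ends so that $W(y)<W(x)$.

In all three cases, Lemma 4.3 extends the assignment to $\mathcal G$, keeping $W(y)<W(x)$ and keeping all other values above $a$. Now lower $l(x)$ slightly. Then $x$ is the unique minimizer of $l$, and $W(y)<W(x)$ still holds by continuity. Both properties persist in a neighborhood of this objective. □

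**Proof of Theorem 2.3.** *Sufficiency.* Under (C3), Lemma 1.1 shows that $W-\varphi\circ l$ is constant. On a star with center $z$, it gives $W(v)-W(z)=\psi(z,v)$, which is strictly increasing in $l(v)$.

On a complete graph, let $l(u)<l(v)$, and take the path $u=z_0,\dots,z_k=v$ in an optimal $v$-tree. If $k=1$, reverse it. If $k\ge2$, replace $u\to z_1$ by $v\to z_1$, and replace $z_{k-1}\to v$ by $z_{k-1}\to u$. In either case we obtain a strictly cheaper $u$-tree.

*Necessity.* Suppose $\mathcal G$ is neither complete nor a star. Then it has a path $v,x,z,u$ in which $x$ and $u$ are not adjacent. To find one, start from an induced path $x,z,u$. If either endpoint has another neighbor, extend the path there. Otherwise both endpoints are leaves. Since $\mathcal G$ is not a star, some neighbor of $z$ is not a leaf, and we use it in place of $x$.

Suppose (C3) fails at $a<b<c$. In the subgraph induced by these four vertices, give $x,z,u,v$ the values $a,b,c,c$. The $u$-tree and the $v$-tree along the path cost, respectively,
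$$K_u=g(a,b)+g(b,c)+g(c,a),\qquad K_v=g(a,c)+g(b,a)+g(c,b).$$
The failure of (C3) says that $K_u\ne K_v$.

Classify each tree by its path from $x$ to the root, and charge each vertex off that path for its cheapest arrow. Strict monotonicity in the second argument gives the following bounds, whenever the path exists.

| Root | Path from $x$ | Cost of the tree |
|---|---|---|
| $v$ | $xv$ | at least $K_v$ |
| $v$ | $xzv$ or $xzuv$ | greater than $K_u$ |
| $u$ | $xzu$ or $xzvu$ | at least $K_u$ |
| $u$ | $xvu$ or $xvzu$ | greater than $K_v$ |

Hence $W(u)<W(v)$ if $K_u<K_v$, and $W(v)<W(u)$ if $K_v<K_u$. Extend the assignment by Lemma 4.3. Since $l(u)=l(v)$, a small perturbation gives distinct values for which $l$ and $W$ order $u$ and $v$ oppositely. □

**Proof of Theorem 2.4.** By Lemma 4.2, it suffices to show that $P(v_{\min}\in\mathcal W)\to0$.

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $I$, and define
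$$h(b)=E\psi(\xi_1,b),\qquad\chi(a,b)=\psi(a,b)-h(b)+h(a).$$
Antisymmetry gives $E\chi(a,\xi_1)=0$ for every $a$. Thus the partial sums of $\chi(\xi_i,\xi_{i+1})$ form a martingale with bounded increments.

Because (C3) fails in $I$, the continuous function $\chi$ is not identically zero on $I^2$. The increments with even index are i.i.d. and not a.s. zero, so the martingale a.s. does not converge. A martingale with bounded increments a.s. either converges or is unbounded in both directions [6]. Since $h$ is bounded,
$$\inf_m\sum_{i=1}^{m}\psi(\xi_i,\xi_{i+1})=-\infty\quad\text{a.s.}\tag{8}$$

Fix $k$. Once the diameter is at least $2k$, each vertex begins a path with $k$ edges. Choose one such path for each vertex in advance, and let $z_0,\dots,z_k$ be the one that starts at $v_{\min}$.

Given the location and value of the minimum, the other values are independent and uniform on the part of $I$ above that value. The minimum tends in probability to the left endpoint of $I$. Hence $(l(z_1),\dots,l(z_k))$ converges in total variation to $(\xi_1,\dots,\xi_k)$.

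Paths in a tree are unique. With $K=\max_{I^2}|\psi|$, Lemma 1.1 therefore gives
$$W(z_{m+1})-W(z_0)\le K+\sum_{i=1}^m\psi(z_i,z_{i+1}),\qquad m<k.$$
It follows that
$$\limsup P(v_{\min}\in\mathcal W)\le P\Bigl(\min_{m<k}\sum_{i=1}^m\psi(\xi_i,\xi_{i+1})\ge-K\Bigr).$$
By (8), the right side tends to zero as $k\to\infty$. □

**5. Final remarks.** Detailed balance is usually imposed on an annealing algorithm because it makes the stationary distribution computable. Theorem 2.1 shows that, on graphs of diameter at least three, an asymptotic form of it is necessary for consistency. For regular rules, Theorem 2.2 identifies every graph on which less is enough and says exactly what is needed there.

The restriction to undirected graphs loses nothing for regular rules. Suppose a strongly connected directed graph has an arrow $x\to y$ but not its reverse. Give $x$ and $y$ values $a<b$, and give all other vertices a large value $t$. The argument of Lemma 4.3 yields $W(y)\le\kappa+g(a,b)$ and $W(x)\ge\kappa+g(b,t)$. By (R3) and (1), the stationary distributions do not concentrate on $x$ when $t$ is large, so no regular rule is consistent.

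The other hypotheses do limit the results. Acceptance depends only on the two current values, which excludes noise whose law varies freely with the vertex and searches that store past observations. For rules that are not regular, Theorem 2.1 concerns all sufficiently slow schedules and does not exclude success under a specially chosen one. We have also not optimized $D$; critical constants for chains with rare transitions are studied in [10, 11, 15].

Two questions remain open. One is to classify graphs of diameter two without assumption (R3). The other is whether Theorem 2.4 extends from trees to lattices of dimension two or more, where $W$ is no longer a sum along a single path.
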